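\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\csection}[1]{\begin{center}\stepcounter{section}{\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}{\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\newcommand{\scsubsection}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dto}{\xrightarrow{d}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large Is one variance bound enough for the null limit\\[3pt] of the rescaled independence test?}\\
\bigskip
Claude. Autonomous unpublished manuscript
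\end{center}

\begin{abstract}
Huang, Wang and Zhu (2025) showed that, in an independence test for rare events, the number of cases sets the convergence rate of the rescaled statistic. We give a short proof of their main theorem. The kernel is fixed, centered and square integrable, and the number of cases diverges while their proportion tends to zero. The limit is normal if the first-order projection on the cases is non-zero. If that projection vanishes and the first-order contribution of the controls is negligible, the limit is a weighted sum of centered chi-square variables. We obtain both conclusions from one crude variance bound, which compares the statistic directly with a polynomial in finitely many sample means. No Hoeffding decomposition, exact variance formula or limit theorem for U-statistics is used. The argument also gives the degenerate limit when the number of controls is asymptotically proportional to the squared number of cases.
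\end{abstract}

\csection{INTRODUCTION}

In applications such as fraud detection and medical diagnosis, a small number $n_1$ of {\it cases} is observed together with a much larger number $n_0$ of {\it controls}. A basic task is to test whether a feature vector is independent of the class label. Familiar statistics for this task include Kendall's $\tau$ \citep{kendall1938} and distance covariance \citep{szekely2007}. \citet{huang2025} rescaled such statistics into two-sample U-statistics and studied them when $n_1/n_0\to0$. Their Theorem 1, on which their power analysis and subsampling procedure are built, gives the null limit for a fixed square-integrable kernel. It is normal at rate $n_1^{-1/2}$ for a first-order statistic. For a second-order statistic to which the controls contribute negligibly, it is a chi-square series at rate $n_1^{-1}$.

This theorem belongs to a long line of work. For one sample, the normal limit is due to \citet{hoeffding1948}, and the chi-square limit to \citet{gregory1977} and \citet[Section 5.5.2]{serfling1980}. For several samples, see \citet{lehmann1951}, \citet{sen1974}, \citet{neuhaus1977} and \citet[Section 4.5]{koroljuk1994}. The closest recent work is that of \citet{wei2026}, who allow ratios of sample sizes to tend to zero. Their Theorem 3.8 contains the normal limit above. By extending Serfling's argument, they also treat kernels whose first-order projections all vanish.

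The usual proof of the chi-square limit has two stages. The statistic is first replaced by its projection, a degenerate U-statistic of degree two. The kernel of the projection is then replaced by one of finite rank. Each stage has its own error estimate, and the second is often left inside a quoted theorem. Yet the final object is elementary. As a toy example, let $W_1,W_2,\ldots$ be i.i.d.\ with mean zero and variance one. Then
\begin{equation}\label{eq:toy}
\frac1{n_1}\sum_{i\ne j}W_iW_j=\Big(n_1^{-1/2}\sum_{j=1}^{n_1}W_j\Big)^2-\frac1{n_1}\sum_{j=1}^{n_1}W_j^2\dto\chi_1^2-1 .
\end{equation}
Can a general two-sample statistic be compared with sums of this form in a single step?

We show that it can. We subtract the finite-rank kernel from the original kernel at the outset, and bound the second moment of what is left. One union bound then handles the controls, the higher-order terms and the tail of the spectrum together, and it serves for both parts of the theorem. Apart from elementary facts on weak convergence, we quote only the central limit theorem and law of large numbers for i.i.d.\ variables, and the spectral theorem. The individual devices are classical, and Section 2.3 credits each of them. Our contribution is to combine them so that one approximation suffices.

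Section 2 states the theorem and the estimate behind it, and compares our proof with earlier ones. Section 3 concludes. Complete proofs are in Appendices A and B.

\csection{RESCALED INDEPENDENCE TEST THROUGH ONE BOUND}
\csubsection{Notations and Background}

We condition on the class labels. The controls $X_1^{(0)},\ldots,X_{n_0}^{(0)}$ and the cases $X_1^{(1)},\ldots,X_{n_1}^{(1)}$ are then independent i.i.d.\ samples from distributions $F_0$ and $F_1$ on $\mathbb R^p$. Put $n=n_0+n_1$. A {\it kernel} is a real function $g\in L^2(F_0^{m_0}\times F_1^{m_1})$ that is symmetric in its $m_0$ control arguments and in its $m_1$ case arguments. For a set $I$ of $m_0$ control indices and a set $J$ of $m_1$ case indices, let $g(I,J)$ be the value of $g$ at the corresponding observations. Define
\[
T(g)=\binom{n_0}{m_0}^{-1}\binom{n_1}{m_1}^{-1}\sum_{I,J}g(I,J).
\]
For $0\le a\le m_0$ and $0\le b\le m_1$, the projection $g_{a,b}$ is obtained by fixing $a$ control arguments and $b$ case arguments and integrating out the others. We write $\|\cdot\|$ for the $L^2$ norm, so that $\|g_{a,b}\|\le\|g\|<\infty$ by Jensen's inequality.

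The rescaled independence test (RIT) statistic is $T=T(h)$, where the kernel $h$ has mean zero under the null hypothesis $F_0=F_1$. We use the null hypothesis only through $\E h=0$. In that case $\xi_{a,b}=\operatorname{Var}(h_{a,b})$ equals $\|h_{a,b}\|^2$. Throughout, $h$, $F_0$ and $F_1$ do not depend on the sample sizes.

Suppose $m_1\ge2$. Let $\lambda_1,\lambda_2,\ldots$ be the finite or infinite list of non-zero eigenvalues, with multiplicity, of the operator $f\mapsto\int h_{0,2}(\cdot,y)f(y)\,dF_1(y)$ on $L^2(F_1)$. The spectral theorem for symmetric square-integrable kernels \citep[Sections VI.5--VI.6]{reed1980} states that there are corresponding orthonormal eigenfunctions $\phi_k$ with
\begin{equation}\label{eq:spectral}
h_{0,2}(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y)\ \text{ in }L^2(F_1^2),\qquad\sum_k\lambda_k^2<\infty .
\end{equation}
Let $Z_0,Z_1,\ldots$ be independent $N(0,1)$ variables and put $\eta=\sum_{k\ge1}\lambda_k(Z_k^2-1)$. This series converges in $L^2$, since its terms are independent and centered with variances $2\lambda_k^2$.

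\csubsection{Null Limit of the Rescaled Statistic}

The following is Theorem 1 of \citet{huang2025}, with its standing assumptions written out.

\begin{theorem}\label{thm:main} (The null limit of $T$)
Let $h$ be a fixed kernel with $\E h=0$ and $\E h^2<\infty$, and let $n_1\to\infty$ with $n_1/n\to0$.

(1) If $\xi_{0,1}>0$, then $n_1^{1/2}T\dto N(0,m_1^2\xi_{0,1})$.

(2) Suppose that $\xi_{0,1}=0$ and $\xi_{0,2}>0$, and that (a) $\xi_{1,0}=0$ or (b) $n_1^2/n_0\to0$. Then $n_1T\dto m_1(m_1-1)\eta/2$.
\end{theorem}

\noindent
The proof, given in Appendix B.2, rests on one estimate. Let $r=1$ in part (1) and $r=2$ in part (2). Call a symmetric function $q\in L^2(F_1^r)$ {\it canonical} if integrating out any one of its arguments gives zero, and define
\[
V(q)=\binom{m_1}{r}\binom{n_1}{r}^{-1}\sum_{1\le j_1<\cdots<j_r\le n_1}q\big(X_{j_1}^{(1)},\ldots,X_{j_r}^{(1)}\big).
\]

\begin{proposition}\label{prop:approx} (The approximation of $T$)
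Under the conditions of either part of Theorem \ref{thm:main}, every fixed canonical $q$ satisfies
\[
\limsup_{n_1\to\infty}\ n_1^{r/2}\,\|T-V(q)\|\le m_1^{r}\,\|h_{0,r}-q\| .
\]
\end{proposition}

\noindent
This is proved in Appendix B.1. The point is that $q$ need not be the projection $h_{0,r}$, and that allowing a general $q$ adds nothing to the proof. For part (1) we take $q=h_{0,1}$, and $V(q)$ is a sample mean. For part (2) we take a partial sum of \eqref{eq:spectral}, and $V(q)$ is a finite combination of the sums in \eqref{eq:toy}.

\citet{huang2025} set aside the degenerate case in which neither (a) nor (b) holds. Since $V(q)$ is independent of the controls, the boundary of that case takes only a few more lines, given in Appendix B.3.

\begin{corollary}\label{cor:boundary} (The null limit of $T$ in the boundary regime)
In Theorem \ref{thm:main}(2), replace ``(a) or (b)'' by $n_1^2/n_0\to\kappa\in(0,\infty)$. Then
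$n_1T\dto m_1(m_1-1)\eta/2+m_0(\kappa\xi_{1,0})^{1/2}Z_0$.
\end{corollary}

\csubsection{Discussion of the Proof and Its Assumptions}

1. Origin of the ingredients.
Sorting pairs of index sets by their overlap, as in Lemma \ref{lem:bound} below, is the idea behind the exact variance formulas of \citet{hoeffding1948} and \citet{sen1974}. Sharp one-sample bounds are given by \citet{nikoo2026}. Treating the error of a projection as a U-statistic in its own right is a standard device; see \citet{grams1973} and \citet[Section 5.3]{serfling1980}. Spectral truncation, combined with \eqref{eq:toy} and characteristic functions, is the argument of \citet[Section 5.5.2]{serfling1980}. Approximation of kernels by sums of products also underlies the work of \citet{rubin1980} and \citet{dynkin1983}.

2. Comparison with the original proof.
\citet{huang2025} first prove three covariance identities. Separately for each part, they then compute the leading terms of $\operatorname{Var}(T)$, $\operatorname{Var}(V)$ and $\operatorname{Cov}(T,V)$ for $V=V(h_{0,r})$. The constants must be exact, because they have to cancel in $\operatorname{Var}(T-V)$. Finally, they quote the chi-square limit of $V(h_{0,2})$. In our proof the cancellation takes place in the kernel, before any expectation is taken. A crude upper bound is therefore enough, and the chi-square limit is proved rather than quoted.

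3. Comparison with the textbook route.
The shortest earlier route known to us reduces $T$ to $V(h_{0,2})$ by the Hoeffding decomposition or by the remainder device in item 1. It then proves the one-sample degenerate limit theorem, using a second variance calculation for the truncation error. In our proof $V(h_{0,2})$ never appears, and neither does that second calculation: the truncation error is just the $(0,2)$ term of Lemma \ref{lem:bound}. The one-sample limit theorems become consequences, obtained by letting $h$ ignore its control arguments.

4. The moment condition.
The assumption $\E h^2<\infty$ is implicit in \citet{huang2025}, whose proof starts from $\operatorname{Var}(T)$. It cannot simply be dropped. Let $F_0=F_1$ have characteristic function $\exp(-|t|^{8/7})$, let $h(x;y)=\operatorname{sgn}(y)+xy$, and let $n_0=n_1^2$. Then $\E h=0$ and $\xi_{0,1}=1$. The sign term contributes $O_p(1)$ to $n_1^{1/2}T$. The product term contributes $n_1^{1/2}\overline X^{(0)}\overline X^{(1)}$, which by stability has the law of $n_1^{1/8}X_1^{(0)}X_1^{(1)}$. Hence $n_1^{1/2}T$ is not tight.

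\csection{CONCLUDING REMARKS}

For a fixed square-integrable kernel, both null limits of the RIT follow from one variance bound. The bound also explains the rates. Each control shared by two terms of $T$ costs a factor of order $1/n_0$, and each shared case a factor of order $1/n_1$. Among projections of the same order, the one involving only cases therefore has the largest weight.

We have not reproved the high-dimensional, subsampling and multi-class results of \citet{huang2025}. Lemma \ref{lem:bound} holds at every sample size, so it remains available when the kernel changes with the dimension. In that setting, however, the terms discarded in Proposition \ref{prop:approx} would need separate control.

\newpage

\scsection{Appendix A. A Useful Lemma}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{lemma}\label{lem:bound}
For every kernel $g$ and all $n_0\ge m_0$, $n_1\ge m_1$,
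\begin{equation}\label{eq:bound}
\|T(g)\|^2\le\sum_{a=0}^{m_0}\sum_{b=0}^{m_1}\Big(\frac{m_0^2}{n_0}\Big)^a\Big(\frac{m_1^2}{n_1}\Big)^b\|g_{a,b}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The left side is the average of $\E\{g(I,J)g(I',J')\}$ over independent uniform choices of $I,I',J,J'$. Suppose that $|I\cap I'|=a$ and $|J\cap J'|=b$. Given the shared observations, the two factors are independent and both have conditional mean $g_{a,b}$. The expectation is therefore $\|g_{a,b}\|^2$.

The set $I$ has at most $m_0^a$ subsets of size $a$, and each lies in $I'$ with probability $\prod_{i=0}^{a-1}\{(m_0-i)/(n_0-i)\}\le(m_0/n_0)^a$. Thus $|I\cap I'|=a$ has probability at most $(m_0^2/n_0)^a$. Likewise, the independent event $|J\cap J'|=b$ has probability at most $(m_1^2/n_1)^b$.
\end{proof}

\scsection{Appendix B. Proof of the Main Results}
\renewcommand{\theequation}{B.\arabic{equation}}
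\setcounter{equation}{0}

\scsubsection{Appendix B.1. Proof of Proposition \ref{prop:approx}}

Write $y_1,\ldots,y_{m_1}$ for the case arguments of $h$, and consider the kernel
\[
g=h-\sum_{1\le j_1<\cdots<j_r\le m_1}q(y_{j_1},\ldots,y_{j_r}).
\]
A given set of $r$ case indices lies in a fraction $\binom{m_1}{r}/\binom{n_1}{r}$ of the sets $J$, so $T(g)=T-V(q)$. Since $q$ is canonical, $g_{0,r}=h_{0,r}-q$, and $g_{a,b}=h_{a,b}$ for $b<r$. After multiplication by $n_1^r$, the $(a,b)$ term of \eqref{eq:bound} is
\[
m_0^{2a}m_1^{2b}\,(n_1/n_0)^a\,n_1^{\,r-a-b}\,\|g_{a,b}\|^2 .
\]
The $(0,r)$ term equals $m_1^{2r}\|h_{0,r}-q\|^2$. Every other term with $a+b\ge r$ tends to zero, because $n_1/n_0\to0$ and $n_1\to\infty$. The $(0,0)$ term vanishes, because $\E h=0$. For $r=1$ there are no further terms. For $r=2$ there remain $m_1^2n_1\xi_{0,1}=0$ and $m_0^2\xi_{1,0}n_1^2/n_0$, which tends to zero under (a) or (b). \qed

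\scsubsection{Appendix B.2. Proof of Theorem \ref{thm:main}}

For part (1), take $q=h_{0,1}$, which is canonical because $\E h=0$. Proposition \ref{prop:approx} and the central limit theorem give
\[
n_1^{1/2}T=m_1n_1^{-1/2}\sum_{j=1}^{n_1}h_{0,1}\big(X_j^{(1)}\big)+o_p(1)\dto N(0,m_1^2\xi_{0,1}).
\]

For part (2), put $c=m_1(m_1-1)/2$. For a fixed integer $L$, define
\[
q_L(x,y)=\sum_{k\le L}\lambda_k\phi_k(x)\phi_k(y),\qquad
\eta_L=\sum_{k\le L}\lambda_k(Z_k^2-1),\qquad
\epsilon_L=\Big(\sum_{k>L}\lambda_k^2\Big)^{1/2}.
\]
Then $\|h_{0,2}-q_L\|=\epsilon_L$ and $\|\eta-\eta_L\|=\sqrt2\,\epsilon_L$.

Step 1. (Limit of $V(q_L)$)
Integrating the eigenvalue equation gives $\lambda_k\int\phi_k\,dF_1=\int h_{0,1}\phi_k\,dF_1=0$. Thus each $\phi_k$ has mean zero, and $q_L$ is canonical. By the identity in \eqref{eq:toy},
\[
n_1V(q_L)=\frac{c\,n_1}{n_1-1}\sum_{k\le L}\lambda_k\bigg[\Big\{n_1^{-1/2}\sum_{j=1}^{n_1}\phi_k\big(X_j^{(1)}\big)\Big\}^2-\frac1{n_1}\sum_{j=1}^{n_1}\phi_k^2\big(X_j^{(1)}\big)\bigg].
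\]
Since the $\phi_k$ are orthonormal, the terms in braces converge jointly in distribution to $(Z_k)_{k\le L}$ by the central limit theorem. The averages of $\phi_k^2$ tend to $1$ by the law of large numbers. Hence $n_1V(q_L)\dto c\eta_L$.

Step 2. (Limit of $T$)
Fix $t\in\mathbb R$ and recall that $|\E e^{\mathrm itA}-\E e^{\mathrm itB}|\le|t|\,\|A-B\|$ for real random variables $A$ and $B$. Apply this to the pairs $(n_1T,\,n_1V(q_L))$ and $(c\eta_L,\,c\eta)$. By Proposition \ref{prop:approx} and Step 1,
\begin{equation}\label{eq:cf}
\limsup_{n_1\to\infty}\big|\E e^{\mathrm itn_1T}-\E e^{\mathrm itc\eta}\big|\le|t|\,\big(m_1^2+\sqrt2\,c\big)\,\epsilon_L .
\end{equation}
The left side does not depend on $L$, and $\epsilon_L\to0$ as $L\to\infty$. The characteristic functions therefore converge, and $n_1T\dto c\eta$. \qed

\scsubsection{Appendix B.3. Proof of Corollary \ref{cor:boundary}}

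Write $x_1,\ldots,x_{m_0}$ for the control arguments of $h$, and put $h^*=h-\sum_{i=1}^{m_0}h_{1,0}(x_i)$. Then $h^*_{1,0}=0$ and $h^*_{0,b}=h_{0,b}$ for every $b$, so $h^*$ satisfies the conditions of Theorem \ref{thm:main}(2) with (a). Moreover, $T(h^*)=T-S$, where $S=m_0n_0^{-1}\sum_{i=1}^{n_0}h_{1,0}(X_i^{(0)})$. Proposition \ref{prop:approx}, applied to $h^*$, gives
\[
\limsup_{n_1\to\infty}\ n_1\|T-S-V(q_L)\|\le m_1^2\epsilon_L .
\]
By the central limit theorem, $n_1S\dto\sigma Z_0$ with $\sigma=m_0(\kappa\xi_{1,0})^{1/2}$. As $S$ and $V(q_L)$ are independent, Step 1 yields $n_1\{S+V(q_L)\}\dto\sigma Z_0+c\eta_L$. The argument of Step 2 now gives \eqref{eq:cf} with $\sigma Z_0+c\eta$ in place of $c\eta$, and we let $L\to\infty$. \qed

\end{document}
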